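\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\Power}{{\rm Power}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\pv}{{\rm pv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Random Walk over Bandwidths Gives the Optimal Power\\ for Detection of Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest power with which change points can be located to a given tolerance, under control of the False Discovery Rate (FDR), is determined for step signals in correlated Gaussian noise. Each jump has a random bandwidth $\Gamma$, the maximizer of an explicit Gaussian random walk indexed by octaves. The optimal power at tolerance $b$ is $\P(\Gamma\le b)$, up to an arbitrarily small error and a constant factor in $b$. This holds in finite samples, for all jump sizes, and uniformly over a class of known noise spectra that contains every mixture of white, long-memory, flicker and random walk noise. The bound is attained by a scale-space version of the dSTEM algorithm, which does not know the jump sizes and controls the FDR for every signal. Exact limiting power curves follow. In flicker noise at the critical jump size, the optimal power is the arcsine distribution function of the normalized logarithm of the tolerance. In strongly autocorrelated AR(1) noise, it is a normal probability that does not depend on the tolerance over a wide range.
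\end{abstract}

\section{Introduction}

Long records with many shifts in level arise in genomics, in geodesy and in the monitoring of sensors. Their noise is seldom white. GPS position series, for instance, are usually modeled with white, flicker and random walk components \cite{Williams}. The analyst wants a list of locations of which most are within a tolerance $b$ of a true shift, and wants to know what fraction of the shifts such a list can contain.

Cheng, He and Schwartzman \cite{CHS} posed this as a multiple testing problem. Their dSTEM algorithm, which builds on \cite{SGA}, smooths the derivative of the data at a bandwidth $\gamma$ and tests the local extrema. They proved FDR control and power consistency as the jumps tend to infinity. They also noticed that in correlated noise the signal-to-noise ratio (SNR) need not be monotone in $\gamma$, so that either a small or a large bandwidth may be the better one. They left open how to choose the bandwidth, possibly differently along the sequence, so as to maximize power under FDR control.

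Most optimality results concern independent noise. Optimal detection and localization rates are given in \cite{VFLR}. Finite-sample FDR bounds appear in \cite{LMS}, and for localizing intervals in \cite{DW,WBRC}. Davis and Walther \cite{DW} also obtain the sharp detection constant in certain regimes. For dependent noise, \cite{DSV} proves consistency of a multiscale estimator calibrated by the long-run variance, \cite{EMPW} finds the detection boundary of a bump in terms of the spectral density at zero, and \cite{Wang} gives localization rates under long memory. These works provide rates, or thresholds beyond which power tends to one.

Here we determine the optimal power itself. Let $a$ be the size of a jump and $d$ the spacing of the change points. Let $I_k$ be the sum of the squared SNRs of the jump over the $k$ finest octaves of frequency, and let $B$ be a Brownian motion. Define
\[
S_k=k\log 2-\tfrac12 I_k-B(I_k),\qquad 1\le 2^k\le d/2,
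\]
and let $\Gamma=2^{k^*}$, where $k^*$ maximizes $S_k$. Write $\Power^*(a;b)$ for the minimax value of power minus FDR. Our main result (Theorems \ref{thm:power} and \ref{thm:lower}, Corollary \ref{cor:main}) is that for every $\eps>0$ there is a constant $\Lambda$ with
\begin{equation}\label{eq:main}
\P(\Gamma\le b/\Lambda)-\eps\ \le\ \Power^*(a;b)\ \le\ \P(\Gamma\le \Lambda b)+\eps .
\end{equation}
Two features of this result should be stressed.

First, $\Lambda$ does not depend on the length of the sequence, on $a$, $b$ or $d$, or on the noise spectrum within a nonparametric class. No logarithmic factor is lost, and no scaling form is assumed for the spectrum.

Second, \eqref{eq:main} is informative when the optimal power is strictly between 0 and 1. In flicker noise with spectrum $\sigma^2/|\omega|$ near zero, at $a=\sqrt{2\pi}\,\sigma$ and $b=d^\theta$, it gives the limit $(2/\pi)\arcsin\sqrt\theta$, and it describes the whole critical window around this value of $a$. In AR(1) noise it gives the probability with which the small bandwidth wins the competition observed in \cite{CHS}.

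The procedure that attains the bound keeps the four steps of dSTEM:
\begin{enumerate}
\item {\em Differential smoothing}: filter the differenced data at a range of dyadic bandwidths, after holding out a bounded amount of information.
\item {\em Candidate peaks}: in each window, maximize a score over location and bandwidth.
\item {\em P-values}: test the candidates with the information held out.
\item {\em Multiple testing}: report a largest separated set of candidates with small p-values.
\end{enumerate}

Several of the tools are borrowed. Splitting Gaussian data by adding noise is data fission \cite{LDWR}, and \cite{WBRC} uses sample splitting for the same purpose. The FDR bound is the self-consistency argument of \cite{BR,WR}. Choosing a scale by maximizing over scale space is standard in edge detection \cite{Lindeberg}. Our analysis of the posterior is modeled on the spine decomposition of branching random walks \cite{Lyons} and on the view of Gaussian multiplicative chaos \cite{Kahane} as the likelihood ratio of a random shift \cite{Shamov}. The value $\sqrt{2\pi}\,\sigma$ corresponds to Kahane's critical parameter, and similar thresholds are known for a path planted in a tree \cite{ACHZ,KL}. What we claim as new is the law \eqref{eq:main}, its attainment under finite-sample FDR control, and the power curves it yields in correlated noise.

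\section{The multiple testing scheme}

\subsection{The model}

We observe
\[
y(t)=\mu(t)+z(t),\qquad \mu(t)=\mu_0+\sum_{j=1}^J a_j\one(t\ge v_j),\qquad t=0,\dots,L,
\]
with $a_j\ne0$ and integers $1\le v_1<\dots<v_J\le L$. The baseline $\mu_0$ is arbitrary, so we work with the differences
\[
x(t)=y(t)-y(t-1)=\sum_{j=1}^J a_j\delta_{v_j}(t)+\xi(t),\qquad t=1,\dots,L,
\]
where $\delta_v(t)=\one(t=v)$. Write $\av{G}=(2\pi)^{-1}\int_{-\pi}^{\pi}G(\omega)\,d\omega$. The differenced noise $\xi$ is a centered stationary Gaussian sequence on $\mathbb Z$ with known spectral density $1/g$, so that $\Cov(\xi(t),\xi(t+r))=\av{g^{-1}\cos r\omega}$. If $z$ has spectrum $f$, then $1/g=4\sin^2(\omega/2)f$. The noise $z$ itself need not be stationary.

Fix $\kappa\ge5$, an integer spacing $d$ and a tolerance $b$, with $1\le b\le d/2$ and $L\ge3d$. We use two conditions.
\begin{enumerate}
\item[(C1)] The function $g$ is even, and is positive and finite on $(0,\pi]$. For $0<\omega'\le\omega\le\pi$, its total variation on $[\omega,\pi]$ is at most $\kappa g(\omega)$, and $\omega'^2g(\omega')\le\kappa\,\omega^2g(\omega)$.
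\item[(C2)] The gaps $v_1,\ v_2-v_1,\dots,\ L-v_J$ are all at least $d$, and $J\ge L/(\kappa d)$.
\end{enumerate}
Condition (C1) is assumed throughout. Condition (C2) describes change points of positive density, as in \cite{CHS}, and is needed only for power.

Condition (C1) holds whenever $1/g$ is nondecreasing and $1/(\omega^2g)$ is nonincreasing on $(0,\pi]$. These properties are preserved when independent noises are added. They hold for the power laws $f=\sigma^2|2\sin(\omega/2)|^{-\beta}$, $0\le\beta\le2$, and for AR(1) noise with a nonnegative coefficient. All mixtures of these, with arbitrary weights, are therefore covered by one value of $\kappa$. With a suitable $\kappa$, so is any $f$ of bounded variation that is bounded away from zero, such as the sampled Gaussian autocorrelation model of \cite{CHS}.

We put $n=\lfloor\log_2(d/2)\rfloor$ and $N=2^n$, so that $d/4<N\le d/2$. Constants denoted by $C$, and those implied by $\asymp$, depend only on $\kappa$.

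\subsection{Change point detection as a random walk over bandwidths}

Let $\omega_k=\pi2^{-k}$. For a jump of size $a$ define
\[
I_k=a^2\av{g\one(|\omega|>\omega_k)},\qquad i_k=I_k-I_{k-1}.
\]
By the Cauchy--Schwarz inequality, $i_k$ is the largest squared SNR at the jump among filters that pass only the $k$th octave. With $B$ a standard Brownian motion, let
\begin{equation}\label{eq:walk}
S_k=k\log2-\tfrac12I_k-B(I_k),\qquad 0\le k\le n .
\end{equation}
The maximizer $k^*$ is almost surely unique. Set
\[
\Gamma=2^{k^*},\qquad \Pi(a;b)=\P(\Gamma\le b).
\]
The motivation is as follows. About $2^k$ wrong locations lie at distance of order $2^k$ from the jump. Only the $k$ finest octaves distinguish them from the true location, and these supply a log-likelihood ratio $I_k/2+B(I_k)$. So $e^{S_k}$ should approximate the posterior odds of an error of order $2^k$.

Markov's inequality for $e^{(S_k-S_l)/2}$ gives the bound
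\begin{equation}\label{eq:chernoff}
\P(S_k\ge S_l)\le 2^{(k-l)/2}e^{-(I_k-I_l)/8},\qquad k>l .
\end{equation}
Whenever a single value of $a$ is under discussion, we divide the data by $a$. This replaces $g$ by $a^2g$, preserves (C1), and lets us take $a=1$.

\subsection{Differential smoothing}

Take $a=1$. For $0\le j\le k$ define
\[
m_k=1+2^{-k}g(\omega_k),\qquad s_k=\lceil 2^k/m_k\rceil,
\]
\[
G_{j,k}=g\one(\omega_k<|\omega|\le\omega_j),\qquad c_{j,k}(r)=\av{G_{j,k}\cos r\omega}.
\]
Thus $c_{j,k}$ is the matched filter for the octaves $j+1,\dots,k$. We truncate it with a Jackson kernel $W_M$. This is an even nonnegative trigonometric polynomial of degree at most $M$ with $\av{W_M}=1$ and $\av{\omega^2W_M}\le C/M^2$. Its coefficients $w_M(r)=\av{W_M\cos r\omega}$ vanish for $|r|>M$ and satisfy $1-Cr^2/M^2\le w_M(r)\le1$.

\begin{lemma}\label{lem:spec}
Let $0\le j<k$ and let $r$ be an integer.

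(i) $i_k\asymp i_{k+1}\asymp2^{-k}g(\omega_k)$ and $m_{k-1}\asymp m_k\asymp1+i_k$.

(ii) $|c_{j,k}(r)|\le C2^ki_k/|r|$ for $r\neq0$. In particular, $|c_{j,k}(r)|\le C$ if $|r|\ge2^km_k$.

(iii) $\av{g\one(|\omega|\le\omega_j)(1-\cos r\omega)}\le Cr^24^{-j}m_j$. This is at most $C$ if $|r|<s_j$.

(iv) If $M\ge2^k$, the transfer function $H$ of the filter $c_{j,k}(r)w_M(r)$ satisfies $0\le H\le Cg$ and $\av{|H-G_{j,k}|}\le C2^ki_k/M$.
\end{lemma}

\begin{proof}
By (C1), for all $\omega,\omega'\in(0,\pi]$,
\begin{equation}\label{eq:doubling}
g(\omega')\le C\max(1,\omega/\omega')^2g(\omega).
\end{equation}
This gives (i). The total variation of $G_{j,k}$ on the circle is at most $Cg(\omega_k)\le C2^ki_k$, which gives (ii). For (iii), use $1-\cos r\omega\le r^2\omega^2/2$ and $\omega^2g(\omega)\le\kappa\omega_j^2g(\omega_j)$.

For (iv), we have $H(\omega)=(2\pi)^{-1}\int_{-\pi}^\pi G_{j,k}(\omega-u)W_M(u)\,du\ge0$. By \eqref{eq:doubling}, $G_{j,k}(\omega-u)\le C(1+|u|/\omega_k)^2g(\omega)$, and integration gives $H\le Cg$. The $L^1$ distance between $G_{j,k}$ and its translate by $u$ is at most $|u|$ times its total variation. Since $\av{|\omega|W_M}\le C/M$, the last bound follows.
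\end{proof}

\subsection{The algorithm}\label{sec:alg}

The inputs are $g$, $\kappa$, $d$, $b$, an FDR level $\alpha\in(0,1)$ and an accuracy $\eps\in(0,1/2)$. Three positive integers $K_1,K_2,K_3$, depending only on $(\kappa,\alpha,\eps)$, are fixed in the proof of Theorem \ref{thm:power}. Put
\[
q=\lfloor\log_2(b/4)\rfloor-K_3,\qquad \Pi_0(a)=\Pi(a;2^{q-K_2}).
\]
If $q<K_2$, nothing is reported. Otherwise $\Pi_0$ is continuous on $(0,\infty)$, with limits 0 at zero and 1 at infinity. The {\em trial sizes} are the numbers $\min\{a>0:\Pi_0(a)\ge r\eps\}$, for positive integers $r$ with $r\eps\le1-\eps$. There are fewer than $1/\eps$ of them.

The following objects are defined for each trial size, normalized to $a=1$. Let $p_1\ge0$ be the largest integer with $I_q-I_{p_1}\ge K_1$, and let $p=p_1-2C_0$, where the integer $C_0$ is chosen below. The trial size is {\em retained} if $p_1$ exists, $p\ge1$ and $2^qm_q\le N$. In that case let $n_0$ be the largest $k$ with $2^km_k\le N$. Then $p<q\le n_0\le n$ and $N\le C2^{n_0}m_{n_0}$. Define
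\begin{equation}\label{eq:tau}
u_k=k+I_k,\qquad \tau_k=m_p+|u_k-u_p|,
\end{equation}
and the filters
\[
h_k=c_{k,n_0}w_N\quad(0\le k<p),\qquad h_*=\frac{K_1}{I_q-I_{p_1}}\,c_{p_1,q}\,w_{2^q},
\]
with transfer functions $H_k$ and $H_*$. By Lemma \ref{lem:spec}(iv),
\begin{equation}\label{eq:filters}
0\le H_k,H_*\le Cg,\qquad \av{|H_k-G_{k,n_0}|}\le C,\qquad \av{H_*}=K_1 .
\end{equation}
Let $r_0=2^{p+C_0}=2^{p_1-C_0}\le b/4$. We choose $C_0$, depending only on $\kappa$, so large that
\begin{equation}\label{eq:r0}
h_*(r)\ge K_1/2\quad(|r|\le r_0),\qquad |c_{k,p}(r)|\le i_p/8\quad(|r|>r_0,\ k<p).
\end{equation}
The first bound holds because $|r\omega|\le\pi2^{-C_0}$ on the support of $G_{p_1,q}$ and $w_{2^q}(r)\ge1-C4^{-C_0}$. The second follows from Lemma \ref{lem:spec}(ii).

Finally, divide $\{N+1,\dots,L-N\}$ into at most $L/N$ intervals, called {\em windows}, of at most $N$ points each.

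\begin{algo}[Scale-space dSTEM]\label{alg}
Carry out steps 1--3 for each retained trial size.
\begin{enumerate}
\item {\em Differential smoothing}: Independently of the data, draw a centered stationary Gaussian pair $(\zeta,\zeta')$ with spectral densities $H_*/g^2$ and $H_*$ and cross-spectral density $H_*/g$. Compute $\tilde x=x+\zeta$, the convolutions $h_k*\tilde x$, and $F=h_**x-\zeta'$.
\item {\em Candidate peaks}: For each window and each sign, maximize
\[
Y^\pm(k,t)=\pm(h_k*\tilde x)(t)+\tfrac12I_k+\log(s_k/\tau_k^2)
\]
over $0\le k<p$ and over every $s_k$th point $t$ of the window, starting from its left end. The maximizing location $\hat t$ is a candidate.
\item {\em P-values}: Give the candidate the p-value $\pv=1-\Phi(\pm F(\hat t)/\sigma_*)$, where $\sigma_*^2=\av{H_*^2/g}+K_1$ and $\Phi$ is the standard normal distribution function.
\item {\em Multiple testing}: Pool the $\tilde m$ candidates from all retained trial sizes. Call a set of $R$ candidates admissible if their locations are more than $b/2$ apart and each has $\pv\le(\alpha R/(2\tilde m))^2$. Report the locations in a largest admissible set.
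\end{enumerate}
\end{algo}

The cross-spectral density of the noises in $\tilde x$ and $F$ is $H_*/g-H_*/g=0$. Hence $F$ is independent of the candidates of the same trial size. Its variance at each point is $\sigma_*^2\le CK_1$.

\subsection{Error definitions and power}

A {\em procedure} is a possibly randomized function of $x$ that reports a set of $R$ locations. Match as many reported locations as possible, one to one, with change points at distance less than $b$. Let $V$ be the number of reported locations left unmatched. Define
\[
\FDR(b)=\E\Big\{\frac{V}{R\vee1}\Big\},\qquad \Power(b)=\frac{\E(R-V)}{J}.
\]
These follow \cite{CHS}, except that signs are ignored and a repeated report of one change point counts as false. Without the latter convention, an arbitrary procedure could lower its FDR by duplication.

Reporting every location with probability $\alpha$, and nothing otherwise, gives power $\alpha$ at FDR at most $\alpha$ without using the data. We therefore measure optimal power net of FDR:
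\[
\Power^*(a;b)=\sup_{\text{procedures}}\ \inf_{\mu}\ \{\Power(b)-\FDR(b)\},
\]
where $\mu$ ranges over the signals that satisfy (C2) and have all $|a_j|=a$.

\section{FDR control and optimal power}

\subsection{FDR control}

\begin{theorem}\label{thm:FDR}
Algorithm \ref{alg} has $\FDR(b)\le\alpha$ for every signal $\mu$, whether or not (C2) holds.
\end{theorem}

\begin{proof}
Call a candidate null if no change point is within distance $b/4$ of it. Reported locations are more than $b/2$ apart, so the non-null ones can be matched with distinct change points. Thus $V$ is at most the number of reported null candidates.

The filter $h_*$ vanishes beyond distance $2^q\le b/4$. Given the sequence $\tilde x$ that produced it, a null candidate therefore has a uniform p-value, and $1/(2\sqrt{\pv})$ has conditional mean 1. Every reported candidate satisfies $1/R\le\alpha/(2\tilde m\sqrt{\pv})$, and $\tilde m$ is not random. Hence
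\[
\FDR(b)\le\frac{\alpha}{\tilde m}\sum_{\text{candidates}}\E\Big\{\frac{\one(\text{null})}{2\sqrt{\pv}}\Big\}\le\alpha .\qedhere
\]
\end{proof}

\subsection{The walk and the likelihood}

The approximations below lose factors that are polynomial in the weights $\tau_k$. The next lemma shows that the maximum of the walk usually wins by a much larger margin. This is why \eqref{eq:main} contains no logarithms.

Let $p$ now be any index in $\{0,\dots,n\}$, with $u_k$ and $\tau_k$ given by \eqref{eq:tau}. Since $\tau_k\ge1+|k-p|$, and by Lemma \ref{lem:spec}(i),
\begin{equation}\label{eq:tauprop}
\sum_k\tau_k^{-2}\le3,\qquad m_k\le C\tau_k,\qquad \tau_j+\tau_k\le C(u_k-u_j)\quad(j\le p\le k,\ j<k).
\end{equation}

\begin{lemma}\label{lem:walk}
There is a function $\eta$, depending only on $\kappa$, with $\eta(K)\to0$ as $K\to\infty$, such that for $K\ge1$ the following both hold with probability at least $1-CK^{-1/4}$.

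(i) If $|u_{k^*}-u_p|\ge K$, then $(\tau_l\tau_{k^*})^5e^{(S_l-S_{k^*})/2}\le\eta(K)$ for every $l$ with $(l-p)(k^*-p)\le0$.

(ii) If $u_p-u_{k^*}\ge K$, then $I_p-I_{k^*}\ge K/2$.
\end{lemma}

\begin{proof}
Let $O(s)=\sup\{|B(t)-B(I_p)|:t\ge0,\ |t-I_p|\le s\}$, so that $\E\,O(s)\le C\sqrt s$.

(i) By \eqref{eq:tauprop}, it suffices to show that $S_{k^*}-S_l\ge|u_{k^*}-u_l|^{1/4}$ for all such $l$. We can then take $\eta(K)=C\sup_{\lambda\ge K}\lambda^{10}\exp(-\lambda^{1/4}/2)$. If this inequality fails, then for some $\lambda\in\{K,2K,4K,\dots\}$ there are $j\le p\le k$ with
\begin{equation}\label{eq:tie}
u_k-u_j\ge\lambda,\qquad \min(S_j,S_k)\ge S_{k^*}-(2\lambda)^{1/4}.
\end{equation}
Fix $\lambda$, put $s=\lambda/8$, and consider three cases.

Suppose \eqref{eq:tie} holds for a pair with $I_k-I_p\ge s$. Then the difference
\[
\max\{S_l:I_l\ge I_p+s\}-\max\{S_l:l\le p\}
\]
is at most $(2\lambda)^{1/4}$ in absolute value. It equals the $N(0,s)$ variable $B(I_p)-B(I_p+s)$ plus an independent variable. So this case has probability at most $C\lambda^{1/4}/\sqrt s\le C\lambda^{-1/4}$. The case $I_p-I_j\ge s$ is treated in the same way, using the increment of $B$ over $[I_p-s,I_p]$.

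In the remaining case, $I_k-I_j<\lambda/4$ and $k-j>3\lambda/4$. Hence
\[
(2\lambda)^{1/4}\ge S_k-S_j\ge(\tfrac34\log2-\tfrac18)\lambda-2O(s),
\]
which has probability at most $C\lambda^{-1/2}$. Summing over $\lambda$ proves (i).

(ii) If the claim fails, then $I_p-I_{k^*}<K/2$ and $p-k^*>K/2$. So $0\ge S_p-S_{k^*}\ge(\frac12\log2-\frac14)K-O(K/2)$, which has probability at most $CK^{-1/2}$.
\end{proof}

We next realize the walk inside the model. For a real sequence $\varphi$ with Fourier transform $\hat\varphi$, let $\|\varphi\|^2=\av{g|\hat\varphi|^2}$, with inner product $(\cdot,\cdot)$. If $\|\varphi\|<\infty$, let $X(\varphi)$ be the element of the closed linear span of $\xi$ with $\Cov(X(\varphi),\xi(t))=\varphi(t)$ for all $t$. Then $\Cov(X(\varphi),X(\psi))=(\varphi,\psi)$. By the Cameron--Martin theorem,
\[
\cE(\varphi)=\exp\{X(\varphi)-\tfrac12\|\varphi\|^2\}
\]
is the density of the law of $\xi+\varphi$ with respect to that of $\xi$. We have
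\begin{equation}\label{eq:E}
\cE(\varphi+\psi)=\cE(\varphi)\cE(\psi)e^{-(\varphi,\psi)},\qquad \E\,\cE(\varphi)=1,\qquad \E\{1/\cE(\varphi)\}=e^{\|\varphi\|^2}.
\end{equation}
Let $\delta_t^k$ be the part of $\delta_t$ at frequencies $|\omega|\le\omega_k$, so that $\delta_t^0=\delta_t$. All differences $\delta_t^k-\delta_v^l$ have finite norm, by Lemma \ref{lem:spec}(iii). Sequences with disjoint frequency supports are orthogonal, and $\|\delta_v^k-\delta_v\|^2=I_k$. Therefore, for any $v$,
\begin{equation}\label{eq:realize}
e^{S_k}=2^k\,\cE(\delta_v^k-\delta_v),\qquad 0\le k\le n,
\end{equation}
defines a copy of the walk \eqref{eq:walk}.

\subsection{The power of the algorithm}

\begin{lemma}\label{lem:loc}
Given $\kappa$, $\eps$ and $K_1$, there is $K_2$ such that the following holds for every $K_3$. Let (C2) hold, and let $a$ be a trial size with $2^qm_q\le N$ and $\Pi_0(a)>\eps$. Then $a$ is retained. If $|a_j|\ge a$, then with probability at least $\Pi_0(a)-5\eps$, the candidate for the window of $v_j$ and the sign of $a_j$ is within $r_0$ of $v_j$.
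\end{lemma}

\begin{proof}
Take $a=1$ and $v=v_j$. By symmetry let $a_j=A\ge1$, and write $Y=Y^+$. Use the walk \eqref{eq:realize}. Constants $C'$ depend only on $\kappa$ and $K_1$. The number $K$ is large in terms of $(\kappa,\eps,K_1)$, and $K_2$ is large in terms of these and $K$.

{\em Step 1: the maximizer lies well below $p$.} Apply Lemma \ref{lem:walk}(ii) with $q$ in place of $p$. With probability at least $\Pi_0(a)-\eps>0$,
\[
k^*\le q-K_2\quad\text{and}\quad I_q-I_{k^*}\ge K_2/2\ge K_1 .
\]
In particular $p_1$ exists. If $p_1=q-1$, then $p-k^*\ge K_2-1-2C_0\ge K$ on this event. Otherwise $i_{p_1+2}\le I_q-I_{p_1+1}<K_1$, and Lemma \ref{lem:spec}(i) gives $I_q-I_{p\vee0}\le CK_1$. Then $I_{p\vee0}-I_{k^*}\ge K_2/2-CK_1\ge K$. In both cases $p>k^*\ge0$, so $a$ is retained, and $u_p-u_{k^*}\ge K$. At a further cost $\eps$ in probability, both conclusions of Lemma \ref{lem:walk} hold at $p$.

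{\em Step 2: the score as a likelihood ratio.} Let $\varphi_{k,t}=\delta_t^k-\delta_t^{n_0}$. Then $X(\varphi_{k,t})$ is the value at $t$ of $\xi$ filtered by $G_{k,n_0}$. For $t$ in the window of $v$, the filter $h_k$ reaches no other change point, because $2N\le d$. Hence
\[
(h_k*\tilde x)(t)=(A-1)h_k(t-v)+c_{k,n_0}(t-v)+X(\varphi_{k,t})+\Delta_{k,t},
\]
where $\Delta_{k,t}$ is jointly Gaussian with $X$. By \eqref{eq:filters},
\[
|\E\Delta_{k,t}|=|h_k(t-v)-c_{k,n_0}(t-v)|\le C,\qquad |\Cov(\Delta_{k,t},X(\psi))|\le C\sup|\hat\psi|,
\]
\[
\Var\,\Delta_{k,t}=\av{(H_k-G_{k,n_0})^2/g}+\av{H_k^2H_*/g^2}\le CK_1 .
\]
Define $D(k,t)$ by
\begin{equation}\label{eq:Y}
Y(k,t)=D(k,t)+(A-1)h_k(t-v)+X(\varphi_{0,v})+I_{n_0}.
\end{equation}
Since $\|\varphi_{k,t}-\varphi_{0,v}\|^2=2I_{n_0}-I_k-2c_{k,n_0}(t-v)$, we get
\[
e^{D(k,t)}=s_k\tau_k^{-2}\,\cE(\varphi_{k,t}-\varphi_{0,v})\,e^{\Delta_{k,t}}.
\]
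For any $l$ with $k\le l\le n_0$, split the argument of $\cE$ into $\varphi_{l,v}-\varphi_{0,v}=\delta_v^l-\delta_v$ and $\varphi_{k,t}-\varphi_{l,v}$. Their inner product is $-c_{k,l}(t-v)$. By \eqref{eq:E} and \eqref{eq:realize},
\begin{equation}\label{eq:D}
e^{D(k,t)}=s_k\tau_k^{-2}2^{-l}e^{S_l+c_{k,l}(t-v)}\,\Theta_{k,l,t},\qquad \Theta_{k,l,t}=\cE(\varphi_{k,t}-\varphi_{l,v})e^{\Delta_{k,t}} .
\end{equation}
The transform of $\varphi_{k,t}-\varphi_{l,v}$ is bounded by 2, so the bounds on $\Delta_{k,t}$ give $\E\Theta_{k,l,t}\le C'$.

{\em Step 3: the score near $v$.} For $k<p$, let $t_k$ be the last point of the $k$th grid that is at most $v$. Then $|t_k-v|<s_k\le r_0$. By Lemma \ref{lem:spec}(iii), $\|\varphi_{k,t_k}-\varphi_{k,v}\|\le C$, so $\E(1/\Theta_{k,k,t_k})\le C'$. Apply Markov's inequality to $\sum_k\tau_k^{-2}/\Theta_{k,k,t_k}$, and use \eqref{eq:D} with $l=k$ and $s_k2^{-k}\ge1/m_k\ge1/(C\tau_k)$. Outside an event of probability $\eps$,
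\begin{equation}\label{eq:near}
e^{D(k,t_k)}\ge \eps\,e^{S_k}/(C'\tau_k^5)\qquad\text{for all }k<p.
\end{equation}

{\em Step 4: the score far from $v$.} Call a grid pair $(k,t)$ far if $|t-v|>r_0$. For such a pair, let $l(t)$ be the largest $l\in(p,n_0]$ with $2^lm_l\le|t-v|$, or $p$ if there is none. Put $\beta_p=i_p/8$ and $\beta_l=0$ for $l>p$. By Lemma \ref{lem:spec}(ii) and \eqref{eq:r0}, $c_{k,l}(t-v)\le C+\beta_l$ at $l=l(t)$.

The points with $l(t)=l$ lie within $C2^lm_l$ of $v$. For $l<n_0$ this follows from the maximality of $l(t)$, and for $l=n_0$ from $N\le C2^{n_0}m_{n_0}$. As $s_k\le2^l$, at most $C2^lm_l/s_k$ of them belong to the $k$th grid. Therefore
\[
\Sigma_l=\sum_{(k,t)\text{ far},\ l(t)=l}s_k\tau_k^{-2}2^{-l}\Theta_{k,l,t}
\]
has mean at most $C'm_l\le C'\tau_l$. Apply Markov's inequality to $\sum_l\tau_l^{-3}\Sigma_l$ and use \eqref{eq:D}. Outside an event of probability $\eps$,
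\begin{equation}\label{eq:far}
\sum_{(k,t)\text{ far}}e^{D(k,t)}\le C'\eps^{-1}\max_{p\le l\le n_0}\tau_l^3e^{S_l+\beta_l}.
\end{equation}

{\em Step 5: comparison.} For a standard normal variable $\chi$,
\[
S_{k^*}-S_p\ge S_{p-1}-S_p=\tfrac12i_p-\log2+\sqrt{i_p}\,\chi\ge\tfrac14i_p-\log2-\chi^2 .
\]
Outside an event of probability $\eps$ we have $e^{\chi^2/2}\le1/\eps$. Then $e^{(S_l-S_{k^*})/2+\beta_l}\le2/\eps$ for all $l\ge p$. Combining this with \eqref{eq:near}, \eqref{eq:far} and Lemma \ref{lem:walk}(i), every far pair satisfies
\[
e^{D(k,t)-D(k^*,t_{k^*})}\le C'\eps^{-3}\eta(K)<1 .
\]
It remains to treat the term $(A-1)h_k(t-v)$ in \eqref{eq:Y}. By \eqref{eq:filters}, Lemma \ref{lem:spec}(iii) and \eqref{eq:r0}, for a far pair,
\[
h_{k^*}(t_{k^*}-v)\ge I_{n_0}-I_{k^*}-C,\qquad h_k(t-v)\le I_{n_0}-I_p+\tfrac18i_p+C .
\]
By Lemma \ref{lem:walk}(ii), $I_p-I_{k^*}\ge\max(i_p,K/2)$, so the first quantity is the larger when $K$ is large. Thus $Y(k^*,t_{k^*})>Y(k,t)$ for every far pair, whatever the value of $A\ge1$. We have discarded five events, each of probability at most $\eps$.
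\end{proof}

\begin{theorem}\label{thm:power}
There are $K_1,K_2,K_3$ and $\Lambda$, depending only on $(\kappa,\alpha,\eps)$, such that for every signal satisfying (C2), Algorithm \ref{alg} has
\[
\Power(b)\ge\frac1J\sum_{j=1}^J\Pi(|a_j|;b/\Lambda)-9\eps .
\]
\end{theorem}

\begin{proof}
Put $\pv_0=(\alpha\eps^2/(16\kappa))^2$. Suppose a candidate lies within $r_0$ of a jump that has its sign and is at least as large as its trial size. By \eqref{eq:r0}, its test statistic is conditionally normal with variance 1 and mean at least $K_1/(2\sigma_*)\ge\sqrt{K_1}/C$. Choose $K_1$ so that its p-value is then at most $\pv_0$ with probability at least $1-\eps$. Take $K_2$ from Lemma \ref{lem:loc}.

With $K_3$ still to be chosen, let $\Lambda=2^{K_2+K_3+3}$, so that $b/\Lambda<2^{q-K_2}$. If $q<K_2$, the claim is trivial. Assume $l=q-K_2\ge0$.

We choose $K_3$ so that every trial size satisfies $2^qm_q\le N$. The quantity $m_q$ increases with $a$. Let $\bar a$ be the size at which $m_q=2^{n-q}$. At this size, Lemma \ref{lem:spec}(i) gives $i_{l+1}\ge c\,2^{n-q}$, with $c>0$ depending only on $\kappa$ and $K_2$. By \eqref{eq:chernoff},
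\[
1-\Pi_0(\bar a)=\P(k^*>l)\le C2^{(n-q+K_2)/2}\exp(-c\,2^{n-q}/8).
\]
Since $n-q\ge K_3$, this is at most $\eps$ for large $K_3$. All trial sizes are then at most $\bar a$, as required.

Call $j$ good if some candidate within $b/4$ of $v_j$ has p-value at most $\pv_0$. We claim that
\[
\P(j\text{ is good})\ge\Pi_0(|a_j|)-8\eps .
\]
We may assume the right side is positive. By the definition of the trial sizes, one of them satisfies $a\le|a_j|$ and $\Pi_0(a)\ge\Pi_0(|a_j|)-2\eps$. Lemma \ref{lem:loc} and the choice of $K_1$ now give the claim.

Let $J'$ be the number of good indices, and suppose $J'\ge\eps J$. By (C2), $\tilde m\le2L/(\eps N)\le8\kappa J/\eps$, so $\pv_0\le(\alpha J'/(2\tilde m))^2$. Choosing one qualifying candidate for each good index therefore gives an admissible set, and $R\ge J'$. Each chosen candidate is within $b/2$ of a reported location, since otherwise it could be added to the reported set. So each good $v_j$ is within $3b/4$ of a reported location. These locations are distinct because $d\ge2b$. Hence $R-V\ge J'$ when $J'\ge\eps J$, and $R-V\ge J'-\eps J$ always. Taking expectations completes the proof.
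\end{proof}

\subsection{The limit on the power of any procedure}

\begin{theorem}\label{thm:lower}
For $\eps\in(0,1/2)$ there is $\Lambda$, depending only on $(\kappa,\eps)$, with the following property. Fix nonzero jump sizes $a_1,\dots,a_J$ and disjoint intervals $U_1,\dots,U_J\subset\{1,\dots,L\}$ of $N$ points each. For every procedure, even one that knows the $a_j$ and the $U_j$, there are locations $v_j\in U_j$ at which
\[
\Power(b)\le\frac1J\sum_{j=1}^J\Pi(|a_j|;\Lambda b)+\FDR(b)+9\eps .
\]
\end{theorem}

\begin{proof}
Let the $v_j$ be independent and uniform on the $U_j$. It suffices to prove the inequality on average over this prior. Extend $x$ to all of $\mathbb Z$. Let $\rho_j$ be the mass that the posterior of $v_j$, given this extension and the other locations, assigns to the points at distance less than $2b$ from the true $v_j$. We first show that
\begin{equation}\label{eq:rho}
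\P(\rho_j>\eps^2)\le\Pi(|a_j|;\Lambda b)+3\eps .
\end{equation}
Subtract the other jumps and normalize, so that the data are $\delta_v+\xi$ with $v$ uniform on $U=U_j$. Use the walk \eqref{eq:realize}, and define $\tau_k$ with $p=\lfloor\log_2b\rfloor\le n$. Then $\rho_j=Z_{\rm near}/Z_0$, where
\[
Z_k=\sum_{t\in U}\cE(\delta_t^k-\delta_v),\qquad Z_{\rm near}=\sum_{t\in U,\ |t-v|<2b}\cE(\delta_t-\delta_v).
\]

{\em Step 1: the total mass.} Let $Q_k$ be the uniform mixture over $t\in U$ of the laws of $\delta_t^k+\xi$. The data have law $Q_0$, and $Z_k/Z_0$ is the density $dQ_k/dQ_0$ evaluated at the data. Hence $\E(Z_k/Z_0)=1$. By orthogonality,
\[
Z_k=e^{S_k}Z_k',\qquad Z_k'=2^{-k}\sum_{t\in U}\cE(\delta_t^k-\delta_v^k).
\]
Keep only $s_k\le N$ consecutive points of $U$ that include $v$. For these, $\|\delta_t^k-\delta_v^k\|\le C$ by Lemma \ref{lem:spec}(iii). Convexity of the reciprocal and \eqref{eq:E} give $\E(1/Z_k')\le C2^k/s_k\le Cm_k$. By the Cauchy--Schwarz inequality,
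\[
\E\{(e^{S_k}/Z_0)^{1/2}\}\le\{\E(Z_k/Z_0)\,\E(1/Z_k')\}^{1/2}\le C\tau_k^{1/2}.
\]
Multiply by $\tau_k^{-5/2}$, sum over $k$ and apply Markov's inequality. Outside an event of probability $\eps$,
\begin{equation}\label{eq:total}
Z_0\ge\eps^2e^{S_k}/(C\tau_k^5)\qquad\text{for all }k\le n .
\end{equation}

{\em Step 2: the mass near $v$.} For $|t-v|<2b$, let $l(t)$ be the largest $l\in[1,p]$ with $2^lm_l\le|t-v|$, or 0 if there is none. By \eqref{eq:E} and Lemma \ref{lem:spec}(ii), at $l=l(t)$,
\[
\cE(\delta_t-\delta_v)=2^{-l}e^{S_l+c_{0,l}(t-v)}\cE(\delta_t-\delta_v^l)\le C2^{-l}e^{S_l}\cE(\delta_t-\delta_v^l).
\]
At most $C2^lm_l$ of these points have $l(t)=l$. So $\Sigma_l=2^{-l}\sum_{l(t)=l}\cE(\delta_t-\delta_v^l)$ has mean at most $C\tau_l$. By Markov's inequality for $\sum_l\tau_l^{-3}\Sigma_l$, outside an event of probability $\eps$,
\begin{equation}\label{eq:nearmass}
Z_{\rm near}\le C\eps^{-1}\max_{l\le p}\tau_l^3e^{S_l}.
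\end{equation}
Take $K$ so large that Lemma \ref{lem:walk} fails with probability at most $\eps$. If $k^*\ge p+K$, then \eqref{eq:total}, \eqref{eq:nearmass} and that lemma give $\rho_j\le C\eps^{-3}\eta(K)$, which is at most $\eps^2$ for large $K$. This proves \eqref{eq:rho} with $\Lambda=2^K$.

{\em Step 3: from the posterior to power.} Condition on the extended data, the other locations and the randomization of the procedure. The reported set is then fixed. For a reported $t$, consider the values of $v_j$ for which $|v_j-t|<b$ and $\rho_j\le\eps^2$. They are all at distance less than $2b$ from any one of them, so their total posterior mass is at most $\eps^2$. Since $b<2N$, each $t$ is at distance less than $b$ from at most five of the $U_j$. Summing over $j$,
\[
\E\Big[\one(R\le J/\eps)\,\#\{j:\ v_j\text{ is matched},\ \rho_j\le\eps^2\}\Big]\le5\eps^2\,\E[R\,\one(R\le J/\eps)]\le5\eps J .
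\]
If $R>J/\eps$, then $V/R\ge1-\eps\ge(R-V)/J-\eps$. So the prior average of $\Power(b)-\FDR(b)$ is at most $J^{-1}\sum_j\P(\rho_j>\eps^2)+6\eps$. Now apply \eqref{eq:rho}.
\end{proof}

\begin{corollary}\label{cor:main}
For every $\eps>0$ there is $\Lambda$, depending only on $(\kappa,\eps)$, such that for all $g$ satisfying (C1), all $a>0$, all $1\le b\le d/2$ and all $L\ge3d$,
\[
\Pi(a;b/\Lambda)-\eps\le\Power^*(a;b)\le\Pi(a;\Lambda b)+\eps .
\]
\end{corollary}

\begin{proof}
We may assume $\eps<1$. For the lower bound, apply Theorems \ref{thm:FDR} and \ref{thm:power} with level and accuracy $\eps/10$. For the upper bound, apply Theorem \ref{thm:lower} with accuracy $\eps/10$, with $J=\lfloor(L-d)/(2d)\rfloor\ge L/(5d)$, and with $U_j$ starting at $(2j-1)d$. All the resulting signals satisfy (C2).
\end{proof}

\section{Optimal power in particular noise models}

By Corollary \ref{cor:main}, if $\Pi(a;\lambda b)$ has the same limit for every fixed $\lambda>0$ along a sequence of problems, then $\Power^*(a;b)$ has that limit too. By Theorem \ref{thm:power}, the algorithm reaches this power, up to an arbitrarily small error, at any fixed FDR level. All limits below are uniform in $L\ge3d$. We begin with a check against a familiar rate.

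\begin{example}[White and long-memory noise]
Let $f=\sigma^2|2\sin(\omega/2)|^{-\beta}$ with $0\le\beta<1$ fixed, so that $i_k\asymp(a/\sigma)^22^{(1-\beta)k}$. Let $\gamma_0$ be $(\sigma/a)^{2/(1-\beta)}$ truncated to $[1,N]$, and let $l=\lfloor\log_2\gamma_0\rfloor$. Since $I_l=O(1)$, we have $S_k=k\log2+O_\P(1)$ uniformly for $k\le l$. For $k>l$, the bounds \eqref{eq:chernoff} are uniformly summable. So $\log(\Gamma/\gamma_0)$ is tight. The optimal power tends to 1 if $b/\gamma_0\to\infty$, and to 0 if $b/\gamma_0\to0$.
\end{example}

\subsection{Flicker noise}

In flicker noise every octave carries about the same information, so the SNR favors no bandwidth. At one jump size the walk has no drift.

\begin{theorem}\label{thm:flicker}
Let $f=\sigma^2/|2\sin(\omega/2)|+\sigma_0^2$, with $\sigma>0$ and $\sigma_0\ge0$ fixed. Put $a_c=\sqrt{2\pi}\,\sigma$ and let $d\to\infty$.

(i) If $a=a_c(1+\lambda/\sqrt{2\log d})$ with $\lambda\in\mathbb R$ fixed, and $\log b/\log d\to\theta\in(0,1)$, then
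\[
\Power^*(a;b)\to\P\Big(\operatorname*{arg\,max}_{0\le t\le1}\{B(t)-\lambda t\}\le\theta\Big).
\]
In particular, $\Power^*(a_c;d^\theta)\to(2/\pi)\arcsin\sqrt\theta$.

(ii) If $a$ is fixed, $b\to\infty$ and $b/d\to0$, then $\Power^*(a;b)$ tends to 1 for $a>a_c$ and to 0 for $a<a_c$.
\end{theorem}

\begin{proof}
Here $g(\omega)-1/(\sigma^2|\omega|)$ is bounded. So $I_k=2(a/a_c)^2k\log2+O(1)$, uniformly in $k$.

(i) By Brownian scaling, $S_{\lfloor nt\rfloor}/\sqrt{2\log d}$ converges in law, in the uniform norm on $[0,1]$, to $B(t)-\lambda t$. The law of the limit is equivalent to Wiener measure. Its maximizer is therefore unique and has a continuous distribution, and $k^*/n$ converges to it in law. For $\lambda=0$, this distribution is L\'evy's arcsine law.

(ii) If $a>a_c$, then $S_k$ has mean at most $-ck+O(1)$ for some $c>0$, and variance $O(k)$. So $\P(S_k\ge S_0)$ decays geometrically and $k^*$ is tight. If $a<a_c$, the same argument for $S_{n-k}-S_n$ shows that $n-k^*$ is tight.
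\end{proof}

\subsection{Autoregressive noise}

Let $z(t)=(1-1/\nu)z(t-1)+\sigma e(t)$, where $1\le\nu\le\infty$ and the $e(t)$ are independent standard normal variables. For large $\nu$, the SNR is smallest at bandwidths of order $\nu$, as in the Gaussian autocorrelation example of \cite{CHS}. The walk then has two competing peaks.

\begin{theorem}\label{thm:ar}
Let $D=\min(d,\nu^2)\to\infty$ and $a/\sigma=\sqrt{2\log D}+\lambda$, with $\lambda\in\mathbb R$ fixed. If $b\to\infty$ and $b=o(D/\log D)$, then $\Power^*(a;b)\to\Phi(\lambda)$.
\end{theorem}

\begin{proof}
Put $A=a/\sigma$. Since $\sigma^2g=1-1/\nu+1/\{4\nu^2\sin^2(\omega/2)\}$,
\[
I_k=A^2(1-1/\nu)(1-2^{-k})+\frac{A^2}{2\pi\nu^2}\cot(\omega_k/2).
\]
Let $k_0=\lceil2\log_2A\rceil$ and $k_1=\lfloor\log_2(D/A^2)\rfloor$. Eventually $k_0<k_1\le n$. We have $I_{k_1}=A^2+O(1)$ and $\log D=(A-\lambda)^2/2$. Hence, for a standard normal variable $\chi$,
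\[
S_{k_1}=-A(\lambda+\chi)+O_\P(\log A).
\]
For $1\le k\le k_0$ we have $I_k\ge A^2/3$, so all these $S_k$ are negative with probability tending to one. For $k_0\le k\le k_1$ we have $I_{k_1}-I_k=O(1)$, so $S_k=S_{k_1}-(k_1-k)\log2+O_\P(1)$ uniformly.

Finally, $\max_{k\ge k_1}S_k-S_{k_1}=O_\P(\log A)$. Indeed, $\sup_{t\ge0}\{-t/4-B(t)\}$ is finite almost surely, so it suffices to bound $(k-k_1)\log2-(I_k-I_{k_1})/4$ from above. If $D=d$, then $n-k_1=O(\log A)$. If $D=\nu^2$, then $I_k-I_{k_1}\ge2^{k-k_1}/C$ for $k>k_1$.

Since $S_0=0$, it follows that $\P(k^*=0)\to\P(\chi>-\lambda)=\Phi(\lambda)$, and that otherwise $k^*\ge k_1-O_\P(1)$. As $2^{k_1}\asymp D/\log D$, the claim follows.
\end{proof}

Thus a fraction $\Phi(\lambda)$ of the jumps can be located almost exactly, and widening the tolerance up to $o(D/\log D)$ recovers none of the others. For $\nu=\infty$ the differences are independent, and the limit agrees with the sharp multiple testing boundary for sparse sequences in \cite{ACR}.

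\section{Discussion}

\subsection{The smoothing bandwidth}

The bandwidth that governs a change point is the random quantity $\Gamma$. It is not the maximizer of the SNR. Passing to the next coarser octave doubles the number of competing locations and brings in new evidence with mean $i_k/2$. On average, a jump can be followed through the octaves with $i_k>2\log2$, and it can cross weaker octaves only if finer ones make up the deficit. In white or long-memory noise $\Gamma$ concentrates around a deterministic scale. In Theorems \ref{thm:flicker}(i) and \ref{thm:ar} it does not, and jumps of the same size can have bandwidths of very different orders. For this reason Algorithm \ref{alg} chooses the bandwidth from the data in each window.

\subsection{Limitations}

The noise is Gaussian with known spectrum, and the exact independence behind Theorem \ref{thm:FDR} uses both facts. The algorithm takes the spacing $d$ as an input. A wrong value can reduce power but does not affect FDR control. The constants in the proofs are large, and we make no claim about numerical performance. Finally, when $\Gamma$ concentrates at the scale of $b$, as in white noise with $b$ of order $\sigma^2/a^2$, Corollary \ref{cor:main} locates the rise of the power curve up to a constant factor but does not give its shape within that factor.

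\begin{thebibliography}{99}
\small
\bibitem{ACR} Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. {\em Ann. Statist.} {\bf 52}.
\bibitem{ACHZ} Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. {\em Ann. Statist.} {\bf 36}, 1726--1757.
\bibitem{BR} Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. {\em Electron. J. Stat.} {\bf 2}, 963--992.
\bibitem{CHS} Cheng, D., He, Z. and Schwartzman, A. (2020). Multiple testing of local extrema for detection of change points. {\em Electron. J. Stat.} {\bf 14}. arXiv:1504.06384.
\bibitem{DW} Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.
\bibitem{DSV} Dette, H., Sch\"uler, T. and Vetter, M. (2018). Multiscale change point detection for dependent data. arXiv:1811.05956.
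\bibitem{EMPW} Enikeeva, F., Munk, A., Pohlmann, M. and Werner, F. (2020). Bump detection in the presence of dependency: does it ease or does it load? {\em Bernoulli} {\bf 26}. arXiv:1906.08017.
\bibitem{Kahane} Kahane, J.-P. (1985). Sur le chaos multiplicatif. {\em Ann. Sci. Math. Qu\'ebec} {\bf 9}, 105--150.
\bibitem{KL} Kim, S. W. P. and Lamacraft, A. (2024). The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263.
\bibitem{LDWR} Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. {\em J. Amer. Statist. Assoc.} {\bf 120}.
\bibitem{LMS} Li, H., Munk, A. and Sieling, H. (2016). FDR-control in multiscale change-point segmentation. {\em Electron. J. Stat.} {\bf 10}, 918--959.
\bibitem{Lindeberg} Lindeberg, T. (1998). Edge detection and ridge detection with automatic scale selection. {\em Int. J. Comput. Vis.} {\bf 30}.
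\bibitem{Lyons} Lyons, R. (1997). A simple path to Biggins' martingale convergence for branching random walk. In {\em Classical and Modern Branching Processes}, Springer, 217--221.
\bibitem{SGA} Schwartzman, A., Gavrilov, Y. and Adler, R. J. (2011). Multiple testing of local maxima for detection of peaks in 1D. {\em Ann. Statist.} {\bf 39}, 3290--3319.
\bibitem{Shamov} Shamov, A. (2016). On Gaussian multiplicative chaos. {\em J. Funct. Anal.} {\bf 270}, 3224--3261.
\bibitem{VFLR} Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. {\em Ann. Statist.} {\bf 51}. arXiv:2010.11470.
\bibitem{WR} Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. {\em J. R. Stat. Soc. Ser. B} {\bf 84}, 822--852.
\bibitem{Wang} Wang, Y. (1999). Change-points via wavelets for indirect data. {\em Statist. Sinica} {\bf 9}, 103--117.
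\bibitem{WBRC} Wei, Z., Bao, Y., Ren, H. and Chen, N. (2026). Interval localization for multiple change-points with error rate control. arXiv:2610.10271.
\bibitem{Williams} Williams, S. D. P. (2003). Offsets in Global Positioning System time series. {\em J. Geophys. Res.} {\bf 108}(B6).
\end{thebibliography}

\end{document}
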